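# Embedded Tests for Training Data Use without Sufficiency, with a Sharp Square Law for the Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for training data use decides whether a model depends on a given sample. Existing tests control the type I error through a sufficient embedding, holdout data, or randomness in the content or order of the published data. We propose a test that needs none of these. It is valid in finite samples for every data distribution, model and embedding, and it detects the negative dependence that fitting creates among training examples. We then determine how much evidence any test with this validity can obtain. If a model with $B$ nats was trained on $N$ examples and $n$ of them are tested, then $\log(1/p)$ can reliably reach $(1+o(1))B(n/N)^2$ and no more, provided $n,B=o(N)$ and this quantity diverges. Our test attains the constant. We also show that learners cannot always avoid leaving such evidence. Every learner with the optimal agnostic rate for a class of VC dimension $d$ is exposed, for some distribution, by $O(N/\sqrt d)$ of its training examples. A class can be learned without leaving evidence if and only if its Littlestone dimension is finite.

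## 1 Introduction

A test for training data use takes a model $F$ and a sample, and tests the null hypothesis that the sample is fresh data for $F$. Its type I error (T1E) should be controlled however well $F$ predicts and however little is known about the population. The difficulty is to distinguish a model that has seen the sample from one that knows the population better than the analyst does.

Simnacher et al. (2026) meet this difficulty for large language models (LLMs). They test whether an output $X$, generated from a text $Z$, is conditionally independent of an attribute $Y$ given $Z$. They note that this holds whenever the LLM is independent of the sample, and they propose memorization as the mechanism behind a rejection. Their test conditions on an embedding of $Z$ and is valid if the embedding is sufficient. They name sufficiency as their main open problem. Thams and Lundborg (2026) find that even the hidden states of the generating model bias the test, and they replace sufficiency by a tolerance that the data cannot identify. By Shah and Peters (2020), some such assumption is needed for power against independent and identically distributed (i.i.d.) alternatives.

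The literature on membership inference faces the same obstacle. Zhang et al. (2024) argue that membership attacks cannot prove training, because their null distribution cannot be sampled. Valid tests use exchangeable non-members (Maini et al., 2024; Majhi and Bagchi, 2026; Niu et al., 2026) or watermarks inserted before publication (Huang et al., 2026). The test of Oren et al. (2024) needs neither, but it has power only if the model remembers the order of the examples.

We start from the observation that training is not an i.i.d. alternative. Given the model, residuals on fresh data are i.i.d., so the inner product of two of them has mean $\|\text{bias}\|^2\ge0$. A poor embedding or a poor regression can only produce a nonnegative mean. Residuals on training data tend to cancel, which makes the mean negative. We therefore reject when the fit is too good for any i.i.d. sample. This principle goes back to Fisher (1936), who applied it under a specified distribution. Hutter (2022) tests the i.i.d. hypothesis without specifying the distribution, but his tests need exact duplicates.

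We make four contributions. First, we construct a test that is valid for all distributions and embeddings, in any dimension and at any sample size (Subsection 3.1). Second, we bound its power for arbitrary learners, including every stationary point of a possibly nonconvex loss (Subsection 3.2). Third, we prove that the attainable evidence scales with the square of the tested fraction of the training set, and that our test attains the sharp constant (Subsection 3.3). Fourth, we show that rate-optimal learners must leave such evidence, and we characterize the classes that can be learned without leaving any (Section 4).

## 2 (In)dependence between a Model and a Test Sample

An example $W=(Z,Y)$ consists of a text $Z$ from a countable set and an attribute $Y$. All spaces are standard Borel, and logarithms are natural. For each of the $n\ge2$ examples in the test sample $S$, an output $X_i$ is generated from $(F,Z_i)$ with independent decoding noise. We write $O_i=(X_i,Y_i,Z_i)$ and test
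$$H_0:\ \text{given }F,\text{ the law of }S\text{ is a mixture of i.i.d. laws.}\tag{1}$$
This holds if $S$ is i.i.d. and independent of $F$. It also holds if $F$ was trained on other members of the same infinite exchangeable sequence, such as other speeches by recurring speakers.

A test is a measurable rejection probability $\varphi(F,S)\in[0,1]$. It is *valid at level $\alpha$* if $\mathbb E\varphi\le\alpha$ under every law satisfying (1).

Under the alternative, the training set $D=(W_1,\dots,W_N)$ is i.i.d. from some $P$. A learner computes $F=\mathcal A(D,U)$, where $U$ is independent of $D$ and may contain training data from other sources. The test sample consists of the entries of $D$ at $n$ distinct, uniformly random positions. *Power* refers to this experiment.

**Example 1.** Consider a partition version of the nearest neighbor example of Simnacher et al. (2026). Texts fall into $d$ topics, $\omega(Z)\in\mathbb R^d$ is the topic indicator, and $X$ is the mean training label in the topic of $Z$. Put $g_i=(Y_i-X_i)\omega(Z_i)$. On fresh i.i.d. data, $\mathbb E[\langle g_1,g_2\rangle\mid F]=\|\mathbb E[g_1\mid F]\|^2\ge0$, whether or not the topic is sufficient for $Y$. On the training data $\sum_i g_i=0$, so $\sum_{i\ne j}\langle g_i,g_j\rangle=-\sum_i\|g_i\|^2$.

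A rejection of (1) does not say whether the model saw the attributes or only the texts. That distinction cannot be tested without assumptions. This follows from the standard hardness argument (Shah and Peters, 2020; Kim et al., 2022), which we record for dependent outputs. The proofs of all results are in Appendix A.

**Proposition 2 (Texts and attributes cannot be separated).** Suppose a test based on $O^n$ has level $\alpha$ whenever the $(Z_i,Y_i)$ are i.i.d. and $X^n\perp\!\!\!\perp Y^n\mid Z^n$. Then its rejection probability is at most $\alpha+\binom n2\sum_zP(Z=z)^2$ under every law for which the $(Z_i,Y_i)$ are i.i.d. from $P$.

## 3 Pair Product Tests

Let $v$ be a measurable map from observations to a separable Hilbert space. It may depend on $F$ and on data independent of $(F,S)$. We set it to zero wherever its norm exceeds one. A typical choice is a scaled residual times an embedding,
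$$v(x,y,z)=\sqrt\lambda\,\{y-\hat m(x,z)\}\,\omega(z).$$
The *pair product test* rejects if $E_v\ge1/\alpha$, where
$$E_v=\prod_{1\le i<j\le n}\bigl\{1-\langle v(O_i),v(O_j)\rangle\bigr\}.\tag{2}$$
To first order, $-\log E_v$ is a U-statistic of the kind used in specification tests (Zheng, 1996). Those tests reject in the opposite tail.

### 3.1 Validity

**Theorem 3 (Pair product inequality).** If $V_1,\dots,V_n$ are i.i.d. in the unit ball of a separable Hilbert space, then
$$\mathbb E\prod_{i<j}\bigl(1-\langle V_i,V_j\rangle\bigr)\le1.$$

The kernel $1-\langle\cdot,\cdot\rangle$ is nonnegative and has at most one positive eigenvalue. For such kernels, Lee et al. (2025) derive an Alexandrov–Fenchel inequality for weighted clique counts from the theory of Brändén and Huh (2020). We obtain Theorem 3 by applying their inequality to the law of $V_1$ and the point mass at zero. The appendix includes a short proof of the case we need, by the method of Shenfeld and van Handel (2019).

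**Corollary 4 (Validity without sufficiency).** For every $v$ and $n$, we have $\mathbb EE_v\le1$ under $H_0$. The pair product test is therefore valid at level $\alpha$.

If $v$ uses the model only through the outputs $X_i$, the test is valid over the entire conditional independence null class of Simnacher et al. (2026). No condition is placed on $\omega$, on its dimension, or on the accuracy of $\hat m$. This agrees with the hardness results, since the test has no power beyond $\alpha$ against i.i.d. alternatives.

### 3.2 Power

We condition on $F$, on the training set, and on outputs generated for all $N$ training texts. Only the positions of the test examples remain random. Let $G$ be the $N\times N$ Gram matrix of the training features, and define its *deficit* by
$$\delta(G)=1-\frac{\mathbf 1^\top G\mathbf 1}{\operatorname{tr}G}=1-\frac{\|\sum_{i\le N}v_i\|^2}{\sum_{i\le N}\|v_i\|^2}.$$

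**Theorem 5 (Power for an arbitrary learner).** Suppose $\delta(G)\ge\delta\ge0$ and $\max_iG_{ii}\le\eta\le1/2$. Put $a=(n/N)^2\operatorname{tr}G$ and $b=(n/N)^2\operatorname{tr}G^2$. For every $u>0$,
$$\log E_v\ \ge\ \Bigl(1-\frac1n\Bigr)\frac{\delta a}{2}-(1+2\eta)\frac b4-u$$
with probability at least $1-4(a+b)(1+\sqrt b)/u^2$.

The best scaling of the features depends on the *effective dimension*
$$r(G)=\min\Bigl\{\frac{(\operatorname{tr}G)^2}{\operatorname{tr}G^2},\ \frac{\operatorname{tr}G}{\max_iG_{ii}}\Bigr\}.$$

**Corollary 6 (Evidence from a deficit).** Let features $g$ of arbitrary scale have Gram matrix $G$ with $\delta(G)\ge\delta>0$ and $r(G)\ge r>0$. Let $n\ge4$ and $v=\sqrt\lambda\,g$, where $\lambda\operatorname{tr}G/(\delta r)\in[1/4,1/2]$. Then
$$\log E_v\ \ge\ \frac{\delta^2r}{32}\Bigl(\frac nN\Bigr)^2$$
with probability at least $1-CN/(\delta^2n\sqrt r)$, for a universal constant $C$.

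The scale need not be known. Summing the statistics for $\lambda=2^j$, $j\in\mathbb Z$, with weights $1/\{3(1+|j|)^2\}$ preserves validity. It lowers the bound by $\log\{3(1+|j|)^2\}$ for the appropriate $j$.

Suppose, for instance, that $F$ is a stationary point of $\theta\mapsto\sum_{i\le N}\ell(\theta;W_i)$, where $\ell$ may be nonconvex and may include a penalty. The gradients $g_i=\nabla\ell(F;W_i)$ have deficit one, and so does any nonzero linear image of them. Hence $n\ge CN\sqrt{\log(2/\alpha)/r}$ examples suffice, and the test uses no knowledge of $P$ beyond the scale. For a logistic output layer, these gradients are residuals times embeddings.

### 3.3 The Square Law

A test that has to be valid only for one known $P$ can use evidence $I(F;S)\le(n/N)I(F;D)$. Validity for all distributions squares the fraction $n/N$. The reason is the following finite de Finetti theorem. Write
$$c_{n,N}=\min\Bigl\{1,\ \binom n2\Big/\binom{N-n+2}{2}\Bigr\}.$$
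Then $c_{n,N}\le4n^2/N^2$ always, and $c_{n,N}\le(1+o(1))n^2/N^2$ if $n=o(N)$.

**Lemma 7 (De Finetti bound from relative entropy).** Let $V^N$ be exchangeable given $R$, and suppose $\mathbb E\,\mathrm{KL}(\mathbb P^{V^N\mid R}\,\|\,P^{\otimes N})\le B$ for some $P$. Then there is a law $Q$ of $(R,V^n)$, under which $V^n$ given $R$ is a mixture of i.i.d. sequences, such that $\mathrm{KL}(\mathbb P^{R,V^n}\|Q)\le c_{n,N}B$.

The classical bounds of Stam (1978) and Diaconis and Freedman (1980) depend on the alphabet size or require $n=o(\sqrt N)$. Our proof conditions on unused coordinates, as do Raghavendra and Tan (2012) and Berta et al. (2023). A nonuniform weighting of the number of conditioned coordinates gives the sharp constant.

**Theorem 8 (Square law).** Let $B=I(F;D)$, or let $B=m$ if the learner reads only its first $m$ examples. For every $P$, the power $\beta$ of every valid level-$\alpha$ test satisfies
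$$\beta\le\alpha+\sqrt{c_{n,N}B/2}\qquad\text{and}\qquad\beta\log(1/\alpha)\le c_{n,N}B+\log2.$$

The test in Theorem 8 may inspect the whole model and may be tailored to $P$ and $\mathcal A$. A learner with at most $e^B$ possible outputs has $I(F;D)\le B$. Taking $m=N$ shows that $o(\sqrt N)$ examples never suffice, even if the model is a copy of its training set.

**Theorem 9 (The square law is attained).** Let $N\to\infty$, $B=o(N)$ and $\Lambda=B(n/N)^2\to\infty$, and fix $c\in(0,1)$. There are distributions, learners with at most $e^B$ possible outputs, and maps $v$ for which the pair product test at level $e^{-c\Lambda}$ has power tending to one.

If $n=o(N)$, Theorem 8 excludes this for every $c>1$ and every valid test. The largest attainable evidence is therefore $(1+o(1))B(n/N)^2$.

## 4 Application

We now ask whether a learner can avoid leaving evidence while still learning. In this section $F$ is a classifier and $X=F(Z)$. Learners may be randomized and may return classifiers outside the class $\mathcal H$.

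### 4.1 Learners with the Optimal Rate

The minimax excess classification error for a class of VC dimension $d$ has order $\sqrt{d/N}$. The next result adapts the fingerprinting method (Dwork et al., 2015; Steinke and Ullman, 2017). In those works, the T1E guarantee rests on knowledge of the population or on a sample from it. Here such knowledge affects only the power.

**Theorem 10 (Rate-optimal learners leave evidence).** For every $\rho\ge1$ there is a constant $C$ with the following property. Let $\mathcal H$ be a class of $\{-1,1\}$-valued functions that shatters $d\ge C$ texts, and let $N\ge Cd$. Suppose that, under every distribution, a learner has excess error at most $\sqrt{\rho d/N}$ with probability at least $0.9$.

Then there are a distribution $P$ on these texts and constants $\lambda,t>0$ such that the pair product test with
$$v(x,y,z)=\sqrt\lambda\,\{y-\mathbb E_P[Y\mid Z=z]-tx\}\,\omega(z)$$
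has power at least $0.8$ whenever $d(n/N)^2\ge C\log(2/\alpha)$. Here $\omega(z)\in\mathbb R^d$ is the indicator vector of $z$.

The order cannot be improved in general. For the class of all functions on $d$ texts, empirical risk minimization has the optimal rate and only $2^d$ possible outputs, so Theorem 8 applies with $B=d\log2$.

**Remark 11.** A guarantee against all learners requires some knowledge of $P$. If $\theta$ is drawn from a prior, $D$ is i.i.d. from $P_\theta$, and $F$ is a posterior draw of $\theta$, then $(F,D)$ has the law of $(\theta,D)$. This law satisfies $H_0$, so a test chosen without knowledge of $\theta$ has average power at most $\alpha$.

### 4.2 Deniable Learning

A learner could try to hide by using many more examples than it needs. Call $P$ *realizable* if some member of $\mathcal H$ has error zero. Call $\mathcal H$ *deniably learnable* if for every $\varepsilon>0$ there are $N\ge2$ and a learner such that, under every realizable $P$:

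- the expected error is at most $\varepsilon$; and
- for every $\alpha$, every valid level-$\alpha$ test has power at most $\alpha+\varepsilon$, even when $n=N$.

A class of $\{0,1\}$-valued functions *contains $k$ independent thresholds* if for every $M$ there are texts $z_{j,t}$, $j\le k$, $t\le M$, with the following property. For all $t_1,\dots,t_k\in\{0,\dots,M\}$, some $h\in\mathcal H$ satisfies $h(z_{j,t})=\mathbf 1\{t>t_j\}$ for all $j,t$.

**Theorem 12 (More data do not remove the evidence).** Let $\mathcal H$ contain $k\ge1$ independent thresholds, and let $N\ge2$ be arbitrary. Suppose a learner has expected error at most $1/100$ under every realizable distribution. Then there is a realizable $P$ such that:

(a) a pair product test has power at least $0.8$ whenever $k(n/N)^2\ge C\log(2/\alpha)$, for a universal $C$;

(b) for $n=N$, a valid test at level $1/2$ has power at least $0.9$.

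Linear classifiers on $\mathbb Z^d$, $d\ge2$, contain $\lfloor d/2\rfloor$ independent thresholds, as the points $z_{j,t}=te_{2j-1}+e_{2j}$ show. They can also be learned to error $1/100$ from $m=O(d)$ examples. Let $N\ge m$, $\alpha\le1/4$ and $d\ge C\log(1/\alpha)$. By Theorems 8 and 12, the test sample size needed to expose every such learner on some distribution is then
$$n\asymp N\sqrt{\log(1/\alpha)/d}.$$

**Corollary 13 (Characterization).** A class is deniably learnable if and only if its Littlestone dimension is finite.

The proof of Theorem 12 uses Ramsey's theorem, following Alon et al. (2019) and Livni and Moran (2020), so its distribution is a worst-case construction. Those papers show that the output of a threshold learner must depend on its sample. Dependence alone does not give a valid test, as Remark 11 shows. We have to find a feature of the training set that is improbable under every i.i.d. law.

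## 5 Conclusion

Training data use can be tested with a finite-sample T1E guarantee, without a sufficient embedding and without holdout data. The attainable evidence is then governed by the square of the tested fraction of the training set, and the pair product test attains this bound.

The sampling assumption in (1) remains essential. Stratification or deduplication can create negative dependence without any training. An embedding that has itself seen the sample counts as part of the model. We have not run experiments, and whether present LLMs show a deficit on accessible features is an empirical question. On the theoretical side, we do not know whether $c_{n,N}$ can be replaced by $\binom n2/\binom N2$, which would make the square law sharp when $n$ is proportional to $N$.

## Appendix A. Proofs

**Proof of Proposition 2.** Draw a random function $f$ whose values $f(z)\sim P(Y\in\cdot\mid Z=z)$ are independent. Given $f$, draw the $Z_i$ i.i.d., set $Y_i=f(Z_i)$, and draw $X^n$ from its original conditional law given $(Z,Y)^n$. For each $f$ this is a null law, because $Y^n$ is a function of $Z^n$. Its average over $f$ agrees with the original law on the event that the texts are distinct. The complement has probability at most $\binom n2\sum_zP(Z=z)^2$. ∎

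**Proof of Theorem 3.** Suppose first that the law $P$ of $V_1$ has finite support. Let $\mathcal V$ be this support together with $0$. By rescaling and continuity, we may assume that $w(x,y)=1-\langle x,y\rangle>0$ on $\mathcal V^2$. Define symmetric multilinear forms on $\mathbb R^{\mathcal V}$ by
$$\Phi_m(f_1,\dots,f_m)=\sum_{x\in\mathcal V^m}\prod_if_i(x_i)\prod_{i<j}w(x_i,x_j).$$

*Step 1: the Alexandrov–Fenchel inequality.* We claim that, for positive $f_3,\dots,f_m$, the form $Q(u,u')=\Phi_m(u,u',f_3,\dots,f_m)$ is negative semidefinite on a hyperplane. The claim implies
$$Q(u,f)^2\ge Q(u,u)\,Q(f,f)\quad\text{for all }u\text{ and all positive }f.\tag{3}$$
Indeed, otherwise $Q$ would be positive definite on the plane spanned by $u$ and $f$, which meets the hyperplane nontrivially.

For $m=2$, we have $Q(u,u)=(\sum_xu(x))^2-\|\sum_xu(x)x\|^2$, and the claim holds. Let $m\ge3$. With $w_x=w(x,\cdot)$,
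$$\Phi_m(\mathbf 1_x,f_2,\dots,f_m)=\Phi_{m-1}(w_xf_2,\dots,w_xf_m).$$
Inequality (3) for $m-1$ therefore gives
$$Q(\mathbf 1_x,u)^2\ge\Phi_m(\mathbf 1_x,u,u,f_4,\dots,f_m)\,Q(\mathbf 1_x,f_3).\tag{4}$$
Put $p(x)=Q(\mathbf 1_x,f_3)/f_3(x)>0$ and $(Au)(x)=Q(\mathbf 1_x,u)/p(x)$. Then $\langle u,Au'\rangle_p=Q(u,u')$, so $A$ is self-adjoint on $\ell^2(p)$. By (4),
$$\langle Au,Au\rangle_p\ge\sum_xf_3(x)\,\Phi_m(\mathbf 1_x,u,u,f_4,\dots,f_m)=\langle u,Au\rangle_p.$$
Every eigenvalue of $A$ is thus at most $0$ or at least $1$. Since $A$ has positive entries and $Af_3=f_3$, the Perron–Frobenius theorem shows that $1$ is its largest eigenvalue and is simple. Hence $Q$ is negative semidefinite on the orthogonal complement of $f_3$.

*Step 2: log-concavity.* Let $\zeta_k$ be the expectation in the theorem for $k$ points, with $\zeta_0=\zeta_1=1$. Since $w(0,\cdot)=1$, the form $\Phi_m$ equals $\zeta_k$ when $k$ arguments are $P$ and the others are $\mathbf 1_0$. By continuity, (3) extends to nonnegative $f,f_3,\dots,f_m$. Taking $m=k+1$, $u=\mathbf 1_0$ and all other arguments equal to $P$ gives $\zeta_k^2\ge\zeta_{k-1}\zeta_{k+1}$. The ratios $\zeta_{k+1}/\zeta_k$ are nonincreasing and start at one, so $\zeta_n\le1$.

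*Step 3: general laws.* Let $P_M$ be the empirical law of $M$ draws from $P$, and write $(M)_n=M!/(M-n)!$. Keeping only the terms with distinct indices gives $1\ge\mathbb E\zeta_n(P_M)\ge M^{-n}(M)_n\,\zeta_n(P)$. Let $M\to\infty$. ∎

**Proof of Corollary 4.** Condition on $F$, on any external data, and on the mixing variable in (1). The vectors $v(O_i)$ are then i.i.d. in the unit ball. Apply Theorem 3 and Markov's inequality. ∎

**Proof of Theorem 5.** Let $I$ be the random set of test positions. The probability that $I$ contains $k$ given positions is $\pi_k\le(n/N)^k$, with $\pi_k=0$ for $k>n$.

*Step 1: a variance bound.* For a symmetric array $(s_{ij})_{i\ne j}$, we claim that
$$\operatorname{Var}\sum_{i<j,\ i,j\in I}s_{ij}\ \le\ \frac{\pi_2}2\sum_{i\ne j}s_{ij}^2+\pi_3\sum_i\Bigl(\sum_{j\ne i}s_{ij}\Bigr)^2.\tag{5}$$
Centering the array leaves the variance unchanged and increases neither sum on the right. For a centered array, call these two sums $\Sigma_1$ and $\Sigma_2$. Grouping products by the number of shared indices shows that four times the variance is
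$$2\pi_2\Sigma_1+4\pi_3(\Sigma_2-\Sigma_1)+\pi_4(2\Sigma_1-4\Sigma_2).$$
Since $0\le\pi_4\le\pi_3$, this gives (5).

*Step 2: expansion.* For $|x|\le\eta\le1/2$, we have $\log(1-x)\ge-x-(\tfrac12+\eta)x^2$. Thus $\log E_v\ge-U_1-(\tfrac12+\eta)U_2$, where $U_l$ is the sum of $G_{ij}^l$ over the pairs $i<j$ in $I$. The means satisfy
$$\mathbb EU_1=-\frac{\pi_2}2\delta(G)\operatorname{tr}G\le-\Bigl(1-\frac1n\Bigr)\frac{\delta a}2,\qquad\mathbb EU_2\le\frac b2.$$

*Step 3: fluctuations.* Put $h=(\operatorname{tr}G^2)^{1/2}\ge\|G\|_{\mathrm{op}}$. The row sums for $U_1$ are $(G\mathbf 1)_i-G_{ii}$. We have $\|G\mathbf 1\|^2\le h\,\mathbf 1^\top G\mathbf 1\le h\operatorname{tr}G$ and $\sum_iG_{ii}^2\le\eta\operatorname{tr}G$. By (5), $\operatorname{Var}U_1\le b/2+2a\sqrt b+a$.

The row sums for $U_2$ are at most $(G^2)_{ii}\le\eta h$, and their total is at most $h^2$. Hence $\operatorname{Var}U_2\le b/8+b^{3/2}/2$. The variance of $U_1+(\tfrac12+\eta)U_2$ is therefore at most $4(a+b)(1+\sqrt b)$. Chebyshev's inequality completes the proof. ∎

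**Proof of Corollary 6.** Put $q=\lambda\operatorname{tr}G/(\delta r)$ and $K=r(n/N)^2$. The Gram matrix $\lambda G$ has diagonal entries at most $q\delta\le1/2$, and it gives $a=q\delta K$ and $b\le q^2\delta^2K$. With $\eta=1/2$, the bound of Theorem 5 is at least
$$\tfrac12q(\tfrac34-q)\delta^2K-u\ \ge\ \delta^2K/16-u.$$
Take $u=\delta^2K/32$. If $\delta\sqrt K\ge1$, the failure probability is at most $C/(\delta^2\sqrt K)$. Otherwise this bound exceeds one. ∎

**Proof of Lemma 7.** For $0\le k<N$, let $P_k$ be the conditional law of $V_{k+1}$ given $(R,V^k)$, and put $a_k=\mathbb E\,\mathrm{KL}(P_k\|P)$. The chain rule gives $\sum_ka_k\le B$. By exchangeability and convexity of relative entropy, $\gamma_k=a_{k+1}-a_k\ge0$. Moreover,
$$\sum_{m=0}^{N-2}(N-1-m)\gamma_m=\sum_{k=0}^{N-1}(a_k-a_0)\le B.\tag{6}$$
Let $0\le k\le N-n$. Given $(R,V^k)$, each of $V_{k+1},\dots,V_{k+n}$ has law $P_k$. Hence
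$$T_k:=\mathbb E\,\mathrm{KL}\bigl(\mathbb P^{V_{k+1},\dots,V_{k+n}\mid R,V^k}\,\big\|\,P_k^{\otimes n}\bigr)=\sum_{j=0}^{n-1}a_{k+j}-na_k=\sum_{l=0}^{n-2}(n-1-l)\gamma_{k+l}.$$
Put $w_k=N-n+1-k$. For $l\le n-2$, we have $w_k\le N-1-(k+l)$. By (6),
$$\sum_kw_kT_k\le\sum_{l=0}^{n-2}(n-1-l)\,B=\binom n2B.$$
Since $\sum_kw_k=\binom{N-n+2}2$, some $k$ has $T_k\le B\binom n2/\binom{N-n+2}2$.

Let $Q$ be the joint law of $R$ and $n$ conditionally i.i.d. draws from this $P_k$. Exchangeability and data processing give $\mathrm{KL}(\mathbb P^{R,V^n}\|Q)\le T_k$. The other choice $Q=\mathbb P^R\otimes P^{\otimes n}$ gives the bound $B$. ∎

**Proof of Theorem 8.** Extend the test positions to a uniformly random permutation $J_1,\dots,J_N$. We construct a null law $Q$ with $\mathrm{KL}(\mathbb P^{F,S}\|Q)\le c_{n,N}B$.

For $B=I(F;D)$, apply Lemma 7 to $R=F$ and $V_i=W_{J_i}$. The sequence $V^N$ has law $P^{\otimes N}$ and is exchangeable given $F$, and $I(F;V^N)\le B$.

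For $B=m$, put $L_i=J_i\mathbf 1\{J_i\le m\}$. The sequence $L^N$ is exchangeable and uniform on $(N)_m$ values. Its relative entropy with respect to the product of its marginals is
$$\sum_{j=0}^{m-1}\log\frac N{N-j}+(N-m)\log\frac N{N-m}\ \le\ \int_0^m\log\frac N{N-s}\,ds+(N-m)\log\frac N{N-m}=m,$$
where the last summand is zero if $m=N$. Apply Lemma 7 to $L^N$. The pair $(F,S)$ is obtained from $L^n$ by the following channel. Draw $(W_1,\dots,W_m,U)$ and compute $F$. Return $W_{L_i}$ if $L_i>0$, and a fresh draw from $P$ otherwise. This channel maps mixtures of i.i.d. sequences to null laws, which gives $Q$.

In both cases the rejection probability under $Q$ is at most $\alpha$. Pinsker's inequality gives the first claim. For the second, apply data processing to the decision: the relative entropy between the two decisions is at least $\beta\log(1/\alpha)-\log2$. ∎

**Proof of Theorem 9.** Fix a small $\delta>0$, and put
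$$\kappa=\tfrac12\{-\delta-\log(1-\delta)\}=\delta^2/4+O(\delta^3),\qquad d=\lfloor(1-\delta)B/\kappa\rfloor.$$
Then $n,d\to\infty$ and $d=o(N)$. Let a text consist of $\lfloor e^B\rfloor$ independent blocks, each uniform on $\{-1,1\}^d$. Call a block *good* if its training values $u_1,\dots,u_N$ satisfy
$$\Bigl\|\sum_iu_i\Bigr\|^2\le(1-\delta)Nd\qquad\text{and}\qquad\Bigl\|\frac1N\sum_iu_iu_i^\top\Bigr\|_{\mathrm{op}}\le1+\delta.$$

The variable $\|\sum_iu_i\|^2/N$ is a sum of $d$ i.i.d. squares of normalized Rademacher sums. By the central limit theorem and sub-Gaussianity, their moment generating function converges to that of $\chi_1^2$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), the first event has probability at least $e^{-d(\kappa+o(1))}$. Since $d=o(N)$, the second fails with probability at most $2e^{-c_\delta N}$ for some $c_\delta>0$ (Vershynin, 2018, Theorem 4.6.1). A block is thus good with probability at least $e^{-(1-\delta+o(1))B}$, and a good block exists with probability tending to one.

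Let $F$ be the index of the first good block, or $1$ if there is none. Let $v$ be $\sqrt{\delta/N}$ times block $F$ of the text. If this block is good, then
$$\delta(G)\ge\delta,\qquad G_{ii}=\delta d/N\to0,\qquad\operatorname{tr}G=\delta d,\qquad\operatorname{tr}G^2\le\delta^2(1+\delta)^2d.$$
Theorem 5 with $u=\Lambda^{0.9}$ shows that, with probability tending to one,
$$\log E_v\ge\Bigl[\frac{(1-\delta)\,\delta^2\,\{2-(1+\delta)^2\}}{4\kappa}-o(1)\Bigr]\Lambda.$$
The fraction tends to one as $\delta\to0$, so it exceeds $c$ for a suitable $\delta$. ∎

**Proof of Theorem 10.** Put $k=N/d$, $\varepsilon=\sqrt{\rho/k}$ and $s=1/(64\varepsilon^2)$. Stochastic orders refer to $\min(d,k)\to\infty$ and are uniform over learners. Under $P_\theta$, let $Z$ be uniform on the shattered texts $z_1,\dots,z_d$, with $\mathbb E[Y\mid Z=z_j]=\theta_j$. Draw the $(1+\theta_j)/2$ independently from $\mathrm{Beta}(s,s)$.

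Let $N_j$ and $T_j$ be the number and the sum of the training labels at $z_j$. Put $R_j=T_j-N_j\theta_j$ and $F_j=F(z_j)$.

*Step 1: the model correlates with the noise.* The variables $\sqrt{2s}\,\theta_j$ are asymptotically standard normal and have second moment at most one. Hence $d^{-1}\sum_j|\theta_j|=(8/\sqrt\pi+o_P(1))\varepsilon$, which exceeds $4\varepsilon$ with probability tending to one. The excess error is $(2d)^{-1}\sum_j(|\theta_j|-F_j\theta_j)$. Thus $\sum_jF_j\theta_j\ge2\varepsilon d$ with probability at least $0.9-o(1)$. Now
$$\sum_jF_jR_j=2s\sum_jF_j\theta_j+\sum_jF_j\{T_j-(N_j+2s)\theta_j\}.$$
Given $(D,F)$, the $\theta_j$ are independent, with means $T_j/(N_j+2s)$ and variances at most $1/(N_j+2s)$. The last sum therefore has mean zero and variance at most $N+2sd\le2N$. Since $4s\varepsilon d=\sqrt{Nd/\rho}/16$, we have
$$\sum_jF_jR_j\ge\sqrt{Nd/\rho}\,/17\tag{7}$$
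with probability at least $0.9-o(1)$.

*Step 2: correlation gives a deficit.* Put $t=1/(17\sqrt{\rho k})$ and $g(x,y,z_j)=(y-\theta_j-tx)e_j$. Given $\theta$, the vector $R$ is a sum of $N$ i.i.d. centered vectors with norm at most $2$ and covariance at most $I/d$. So $\|R\|^2$ has mean at most $N$ and variance at most $16N+2N^2/d$. On the event (7),
$$\sum_j(R_j-tkF_j)^2\le N\Bigl\{1-\frac2{289\rho}+\frac1{289\rho}+o_P(1)\Bigr\}.$$
The coordinates of $\sum_ig_i$ are $R_j-tN_jF_j$. Since $\sum_j(N_j-k)^2=O_P(N)$ and $t\to0$, the same bound holds for $\|\sum_ig_i\|^2$.

*Step 3: power.* The Gram matrix of the $g_i$ satisfies $\operatorname{tr}G=N(1+o_P(1))$, $G_{ii}\le9$ and $\operatorname{tr}G^2\le81\sum_jN_j^2=(81+o_P(1))N^2/d$. For large $C$, it follows that with probability at least $0.85$,
$$\delta(G)\ge\delta:=\frac1{300\rho},\qquad r(G)\ge r:=\frac d{102},\qquad0.9N\le\operatorname{tr}G\le1.1N.$$
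Fix a $\theta$ for which this event has conditional probability at least $0.85$. Corollary 6 with $\lambda=\delta r/(3N)$ gives the claim after enlarging $C$. ∎

**Proof of Theorem 12.** Put $\xi=1/(10N)$, $R=500N^2$ and $L=200kR^2/\xi^2$. Extend the learner arbitrarily to all labeled samples.

*Step 1: the distribution.* Take the texts $z_{j,t}$ for a large $M$, and consider an $(N+2)$-subset of $\{1,\dots,M\}$. A *pattern* assigns its elements, by rank, to the $N$ training positions and two query positions. It also assigns an index $j\le k$ to each element and a label to each training position.

A subset and a pattern determine a training set and two query texts. They therefore determine the probability that $F$ differs on the two queries. Color the subset by the list of these probabilities over all patterns, rounded down to multiples of $1/L$. The number of colors does not depend on $M$. For large $M$, Ramsey's theorem gives a set $T$ of size $kRL$ all of whose $(N+2)$-subsets have the same color.

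Cut $T$ into $k$ consecutive *segments*, and cut each segment into $R$ consecutive *windows* of $L$ elements. Identify an element $t$ of segment $j$ with $z_{j,t}$. Let $Z$ be uniform on $T$, with $Y=1$ exactly on the upper half of each segment. This distribution is realizable. Write $\bar F_r$ for the mean of $F$ over window $r$.

*Step 2: the means are nearly constant between training examples.* Except with probability $5N^2/R=0.01$, the window indices of any two training examples differ by at least three, and no example lies in the first or last window of a segment. Fix such a training set. Call two empty windows *linked* if they lie in one segment and no training example lies between them.

Let $A,A'$ be linked. All pairs $t<t'$ in $A\cup A'$ form the same pattern with the training set. So $\Delta(t,t')=\mathbb E\{F(t)-F(t')\}^2$ lies in one interval $[q,q+1/L]$ for all distinct $t,t'\in A\cup A'$. The expected squared difference of the two window means is
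$$\frac1{L^2}\Bigl\{\sum_{A\times A'}\Delta-\frac12\sum_{A\times A}\Delta-\frac12\sum_{A'\times A'}\Delta\Bigr\}\le q+\frac1L-q\Bigl(1-\frac1L\Bigr)\le\frac2L.$$
By Markov's inequality and a union bound, the means of all linked pairs differ by at most $\xi$, except with probability $2kR^2/(L\xi^2)=0.01$. We work on these two events.

*Step 3: locating training examples.* A *jump* is a triple of windows $r-1,r,r+1$ in one segment with $|\bar F_{r+1}-\bar F_{r-1}|>\xi$. A jump contains a training example, since otherwise its outer windows would be linked. By the spacing in Step 2, it contains exactly one.

Suppose $F$ has error at most $1/4$ on a segment. Its means over the two halves then differ by at least $1/2$. At most a fraction $2N/R$ of the windows in each half are nonempty, so two empty windows have means that differ by at least $1/3$. We can pass from one to the other in at most $N+1$ steps between linked windows and $N$ steps across a single nonempty window. Since $(2N+1)\xi<1/3$, the segment contains a jump.

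The expected fraction of segments with error above $1/4$ is at most $0.04$. This fraction exceeds $1/2$ with probability at most $0.08$. Let $A_1,\dots,A_{k'}$ be the first jumps of those segments that have one. These disjoint sets are determined by $F$ and the fixed set $T$. With probability at least $0.9$, we have $k'\ge k/2$ and each $A_j$ contains exactly one training example.

*Step 4: the tests.* For (a), put $g(z)=(\mathbf 1_{A_j}(z)-1/N)_{j\le k'}$. On the event of Step 3, the $N\times k'$ matrix of training features consists of $k'$ distinct columns of $I-\mathbf 1\mathbf 1^\top/N$. Hence $\delta(G)=1$, $\|G\|_{\mathrm{op}}\le1$ and
$$r(G)\ge\operatorname{tr}G=k'(1-1/N)\ge k/4.$$
On this event $k\le2N$, so $n\ge4$ for large $C$. Apply Corollary 6 with $\delta=1$, $r=\operatorname{tr}G$ and $\lambda=1/2$.

For (b), reject if $A_1$ exists and contains exactly one test example. The power is at least $0.9$. Under $H_0$, the rejection probability is at most $\max_pNp(1-p)^{N-1}\le1/2$. ∎

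**Proof of Corollary 13.** A class of Littlestone dimension at least $l$ contains $\lfloor\log_2l\rfloor$ thresholds. This result is due to Shelah and Hodges; see Alon et al. (2019). A class of infinite Littlestone dimension therefore satisfies the assumption of Theorem 12 with $k=1$. Part (b) excludes deniable learning with $\varepsilon=1/100$.

Conversely, let a class on a countable domain have finite Littlestone dimension. It is then privately learnable (Bun et al., 2020), and hence learnable by a total variation indistinguishable rule (Kalavasis et al., 2023). That is, for every $\varepsilon>0$ there is a learner that, under every realizable $P$, has expected error at most $\varepsilon$ and satisfies
$$\mathbb E\,\mathrm{TV}\{\mathcal A(D),\mathcal A(D')\}\le\varepsilon.$$
Here $D,D'$ are independent training sets and $\mathcal A(D)$ denotes the law of the output. By convexity, the law of $(F,D)$ is within $\varepsilon$ of the null law $\mathbb P^F\otimes P^{\otimes N}$ in total variation. Every valid level-$\alpha$ test thus has power at most $\alpha+\varepsilon$. ∎
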